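# The Attainable Error Bounds for Learning All Computable Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

With a halting oracle, every computable classifier $c$ can be learned from $m$ samples with error $O(|c|/m)$ under every distribution, where $|c|$ is its program length. Soloveichik showed that a computable learner which must decide when it has learned admits no distribution-independent bound at all. We keep his concept and hypothesis spaces, in which a hypothesis may fail to halt, and ask how accurate a computable learner can be after $m$ samples. Distribution-independent bounds then exist, and we determine up to absolute constants which computable bounds are attainable. Every proposed bound carries an explicit additive overhead. We construct a learner that pays only this overhead, and we show that every learner meeting the bound pays it on one fixed concept. For example, error $O((2^{|c|}+\log\log m)/m)$ is attainable, and the term $\log\log m$ is optimal. A learner that is not told $\varepsilon$ can have sample complexity $O(|c|^\alpha/\varepsilon^\beta)$ exactly when $1/\alpha+1/\beta\le 1$.

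## 1 Introduction

Imagine being handed $m$ random examples, labeled by a program about which nothing is known. Occam's razor recommends the shortest program that reproduces the labels. If the true classifier $c$ has a program of length $|c|$, this choice has expected error $O(|c|/m)$ whatever the distribution. We need not know the length in advance or choose a target accuracy. However, finding the shortest program requires knowing which programs halt.

Soloveichik [13] asked what survives when the learner must be an algorithm. His learner draws examples until it is ready to guarantee a requested accuracy. He proved that such a learner exists, but that on some fixed concept the number of examples it draws cannot be bounded independently of the distribution. He concluded that computable learners waste samples, and asked for a measure by which they could still be compared.

Here we measure how good the hypothesis is after $m$ examples, whether or not the learner can vouch for it. If every hypothesis must be total, this gains nothing. But the hypotheses in [13] are arbitrary programs, with failure to halt counted as an error. A simple argument, given in Section 4, shows that distribution-independent bounds then exist. Our subject is how close they can come to the Occam bound.

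We settle this up to constant factors. To each computable bound $a(|c|,m)/m$ we assign a number $w(m)$ by an elementary recursion. We construct a learner with error $O((a(|c|,m)+w(m))/m)$. Conversely, for any learner that meets the proposed bound, we construct a single concept on which its error is $\Omega(w(m)/m)$.

It follows that good dependence on $|c|$ and good dependence on $m$ compete. Sample complexity $O(|c|^2/\varepsilon^2)$ is attainable, and neither exponent can be lowered without raising the other. A learner that reaches error $1/100$ from $O(|c|)$ examples must have, on some concept, worst-case error bounded away from zero. At the other extreme, no learner has error $O(1/m)$ on every concept, even with a constant that depends arbitrarily on the concept.

The cause is that a hypothesis which has not yet halted can still answer correctly, whereas an answer cannot be withdrawn. A hypothesis must eventually answer on behalf of the long programs that fit the data. A short program can wait for these answers and contradict some of them. The overhead $w(m)$ measures how many it can contradict.

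## 2 Relation to Previous Work

The Occam bound is due to Blumer et al. [3], and its form for learners that choose their own sample size to Linial et al. [10]. The closest works to ours are [13] and Ryabko [12]. Ryabko fixes the sample size externally, as we do, but requires predictions to halt. He shows that the sample complexity then outgrows every computable function of the program length. In our setting it can be polynomial.

Computable PAC learning was later developed by Agarwal et al. [2], Sterkenburg [14], and Delle Rose et al. [4]. Kattermann and Krapp [9] show that every recursively enumerable class of total classifiers is nonuniformly learnable. These works use total hypotheses, for which the computable no-free-lunch theorem [2, Lemma 19] rules out distribution-independent bounds on the class of all computable classifiers. Predictors that sometimes diverge have been studied in learning in the limit [11]. We know of no earlier determination of their distribution-independent error bounds.

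Our learner uses the one-inclusion view of prediction of Haussler et al. [7]. Their algorithm orients a graph that is known in full, whereas we must orient edges irrevocably as programs halt. The method for doing so is inspired by the online matching argument of Feldman et al. [6] and by Hrushovski's self-sufficient closure [8]. The passage to a high-probability bound is the method of Aden-Ali et al. [1]. Controlling wrong answers separately from missing ones is the theme of selective classification [5] and of prediction by algorithmic randomness [15].

Our lower bound borrows from [13] the idea of a concept that simulates the learner. That concept finds the worst labeling by exhaustive search, which is impossible when hypotheses may diverge. We instead use a sequence of families of concepts, each of which guarantees that the searches performed by the next family terminate.

## 3 Definitions

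As in [13], the sample space is $X=\{0,1\}^*$. The concept space $C$ consists of the total recursive functions $X\to\{0,1\}$, and the hypothesis space $H$ of the partial ones. A hypothesis that does not halt on $x$ is wrong on $x$. We write $\log$ for $\log_2$ and $y^+$ for $\max(y,0)$.

Programs are binary strings for a fixed optimal universal machine. Thus for every partial recursive $Q$ there is a constant $\kappa$ such that, from any string $z$, we can compute a program for $Q(z,\cdot)$ of length at most $|z|+\kappa$. The length of the shortest program for $c$ is $|c|$.

**Definition 1.** A *learning rule* is an algorithm $A$ that takes a finite sequence $S$ of labeled points, halts, and outputs a program $A(S)\in H$. Its *risk* is
$$R_A(c,m)=\sup_D\ \Pr[A(S)(x)\ne c(x)],$$
where $x$ and the $m$ points of $S$ are drawn independently from $D$, and $S$ is labeled by $c$.

A learning rule differs from a learning algorithm of [13] in that it receives no accuracy parameters and does not choose its sample size.

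**Definition 2.** A *profile* is a total recursive integer-valued function $a(k,m)$, for $k\ge0$ and $m\ge1$, that is nondecreasing in $k$ and satisfies $a(k,m)>k$. A rule $A$ *meets* $a$ if $R_A(c,m)\le a(|c|,m)/m$ for all $c\in C$ and all $m$.

The condition $a(k,m)>k$ says that we do not try to beat the Occam bound.

**Definition 3.** Fix a profile $a$ and a sample size $m$. Let $K$ be the least $k$ with $a(k,m)\ge m/64$. For an integer $u\ge1$, the *$u$-walk* is
$$k_0=0,\qquad k_{t+1}=k_t+\sigma_t,\qquad \sigma_t=\left\lceil\log\left(1+\frac{a(k_t,m)}{u}\right)\right\rceil .$$
The *overhead* $w(m)$ is the least $u\ge1$ whose walk satisfies $k_u\ge K$.

The walk crosses the program lengths for which the profile promises small error, and it takes longer steps where the promise is weaker. The steps $\sigma_t$ are positive and nondecreasing, and
$$a(k_t,m)\le u2^{\sigma_t}<2\,(u+a(k_t,m)).\tag{1}$$
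The overhead is computable. Every step has size at least $1$, and every step from below $K$ has size at most $\lceil\log(1+m/u)\rceil$. Hence
$$w(m)\le\max(K,1),\qquad K\le w(m)\left\lceil\log\left(1+\frac m{w(m)}\right)\right\rceil.\tag{2}$$

## 4 Results

We begin with the construction.

**Theorem 4.** *For every profile $a$ there is a learning rule $A$ such that, for all $c\in C$ and all $m$,*
$$R_A(c,m)\le 64\,\frac{a(|c|,m)+w(m)}m .$$
*There is also a learning rule which, for all $c,m,D$ and $\delta\in(0,1)$, outputs with probability at least $1-\delta$ a hypothesis of error at most*
$$\frac{512\,(a(|c|,m)+w(m))+16\ln(1/\delta)}m .$$

To see why any bound is possible, fix a cutoff $k$ and move the dovetailing of [13] inside the hypothesis. The hypothesis runs all programs shorter than $k$, waits for one to reproduce the sample, and then imitates it. By the union bound its risk is $O(k/m)$ on every concept shorter than $k$. If a target accuracy $\varepsilon$ is supplied, taking $k$ proportional to $\varepsilon m$ even matches the oracle's sample complexity at that accuracy. But this argument charges the simplest concepts as much as the most complex ones.

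To serve all lengths at once we run several predictors and accept the first answer. Each predictor may then often be silent, but it must seldom be wrong, even on concepts for which it is not responsible. Two lemmas about the cube $\{0,1\}^n$ provide such predictors.

Fix integers $j\ge1$ and $p\ge2j$. For a set $Z$ of vertices, let $d_Z(y)$ be the number of neighbors of $y$ in $Z$, and define the *excess*
$$\operatorname{ex}(Z)=\sum_{y\in\{0,1\}^n}(d_Z(y)-2j)^+ .$$

**Lemma 5.** *If $|Z|<(p/2j)^j$, then $\operatorname{ex}(Z)\le p|Z|$.*

**Proof.** Let $Z$ be a counterexample that is minimal under inclusion. It is nonempty. Call $y$ *crowded* if $d_Z(y)>2j$. The number of crowded neighbors of $v\in Z$ is $\operatorname{ex}(Z)-\operatorname{ex}(Z\setminus\{v\})$, which exceeds $p$ by minimality.

From a fixed vertex of $Z$, count the paths of length $2j$ that alternate between $Z$ and crowded vertices and never flip a coordinate twice. After $2i$ steps there are at least $p-2i$ continuations, and after $2i+1$ steps at least $2j-2i-1$. Each path ends in $Z$, and at most $(2j)!$ paths share an endpoint. Therefore
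$$|Z|\ge\frac1{(2j)!}\prod_{i=0}^{j-1}(p-2i)(2j-2i-1)=\prod_{i=0}^{j-1}\frac{p-2i}{2j-2i}\ge\left(\frac p{2j}\right)^j,$$
a contradiction. ∎

In the next lemma a vertex may *claim* edges incident to it. Claims are permanent, and both endpoints may claim the same edge.

**Lemma 6.** *Suppose $2N<(p/2j)^j$. There is an algorithm, uniform in $n,N,p,j$, that receives up to $N$ vertices one at a time and issues claims so that, after each arrival:*

1. *every vertex received so far has claimed all but at most $2p$ of its edges;*
2. *at every vertex of the cube, at most $2j$ edges have been claimed by their other endpoint.*

**Proof.** We may assume $n>2p$. The algorithm also issues claims for some vertices that have not arrived, before it becomes too late to accommodate them.

Put $\psi(Z)=\operatorname{ex}(Z)-2p|Z|$ and $Z_0=\emptyset$. When $v_t$ arrives, let $Z_t$ maximize $\psi$ among the sets of size at most $2N$ that contain $Z_{t-1}\cup\{v_t\}$.

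We check by induction that $\psi(Z_t)\ge-2pt$ and $|Z_t|\le2t$. The set $Z_{t-1}\cup\{v_t\}$ is small enough to be a candidate, and adding a vertex lowers $\psi$ by at most $2p$. This gives the first inequality. Lemma 5 gives $\psi(Z_t)\le-p|Z_t|$, and hence the second.

Let $\Delta=Z_t\setminus Z_{t-1}$. Every $Y\subseteq\Delta$ satisfies
$$\operatorname{ex}(Z_{t-1}\cup Y)-\operatorname{ex}(Z_{t-1})\le2p|Y|.\tag{3}$$
For $t>1$ this holds because $Z_{t-1}\cup Y$ was a candidate at the previous arrival. For $t=1$ it follows from Lemma 5.

Put $\rho(y)=(2j-d_{Z_{t-1}}(y))^+$. Form a network on $\Delta$ and a separate copy of the cube, with the following arcs:

- from the source to each $v\in\Delta$, with capacity $n-2p$;
- from $v$ to the copy of each of its neighbors, with capacity $1$;
- from the copy of $y$ to the sink, with capacity $\rho(y)$.

A cut whose source side meets $\Delta$ in $Y$ has capacity at least
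$$(n-2p)|\Delta\setminus Y|+\sum_y\min(d_Y(y),\rho(y)).$$
The last sum equals $n|Y|-\sum_y(d_Y(y)-\rho(y))^+$, and the subtracted quantity is the left side of (3). So every cut has capacity at least $(n-2p)|\Delta|$, and there is an integral flow of this value. Let each $v\in\Delta$ claim the $n-2p$ edges along which it sends flow.

Every vertex of $Z_t$ has now claimed $n-2p$ edges, which proves the first property. At most $\min(d_\Delta(y),\rho(y))$ edges at $y$ are newly claimed by their other endpoint. By induction the total is at most $\min(d_{Z_t}(y),2j)$, which proves the second. ∎

**Proof of Theorem 4.** Fix $m$ and consider the $u$-walk for $u=w(m)$. For $0\le t<u$, let $\tau_t$ be the largest power of two not exceeding $\sigma_t$. For each value $\tau$ that occurs, put
$$K_\tau=\sum_{t<u:\ \tau_t\le\tau}\sigma_t,\qquad j_\tau=\lceil K_\tau/\tau\rceil,\qquad p_\tau=4j_\tau2^\tau,\qquad N_\tau=2^{K_\tau}-1 .$$
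Since $\tau\le K_\tau<2u\tau$, we have $j_\tau\le2u$ and $j_\tau\le2K_\tau/\tau$. Summing a geometric series gives
$$\sum_\tau2j_\tau\le4\sum_\tau\frac{K_\tau}\tau\le4\sum_{t<u}\frac{2\sigma_t}{\tau_t}<16u.\tag{4}$$
Also $(p_\tau/2j_\tau)^{j_\tau}=2^{(\tau+1)j_\tau}\ge2^{K_\tau+1}>2N_\tau$. So Lemma 6 applies with these parameters. Call its algorithm *process $\tau$*.

Given a sample $S$, the rule outputs the following program $h_S$. On a point $x$ that occurs in $S$, it returns the recorded label. Otherwise let $U$ be the set consisting of $x$ and the points of $S$. The two labelings of $U$ that agree with $S$ form an edge of the cube $\{0,1\}^U$. (Contradictory samples never arise and may be treated arbitrarily.)

The hypothesis dovetails all programs shorter than $k_u$ on all points of $U$. Whenever a program $\pi$ has labeled all of $U$, this labeling is given to every process $\tau$ with $|\pi|<K_\tau$. Process $\tau$ thus receives at most $N_\tau$ vertices. When an endpoint of our edge first claims it, in any process, $h_S$ returns that endpoint's label for $x$. All scheduling and tie-breaking depend only on $U$ and $m$.

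Fix $c$ and put $M=64(a(|c|,m)+u)$. Take any list of at most $m+1$ points labeled by $c$, and predict each entry from the others, always with the parameter $m$. We claim that at most $M$ predictions are wrong or missing.

If $|c|\ge K$, then $M\ge m+1$ and there is nothing to prove. Otherwise $k_t\le|c|<k_{t+1}$ for some $t<u$. Repeated entries are predicted correctly. The other entries all lead to the same set $U$, and correspond to distinct edges at the vertex $v=c|_U$. Such an entry is predicted correctly unless $v$ never claims its edge or the other endpoint claims it.

Since $|c|<k_{t+1}\le K_{\tau_t}$, process $\tau_t$ eventually receives $v$. By (1), the number of edges that $v$ never claims is at most
$$2p_{\tau_t}\le16u2^{\sigma_t}\le32(u+a(|c|,m)).$$
By (4), fewer than $16u$ edges at $v$ are claimed by the other endpoint. This proves the claim. Since the sample points and the test point are exchangeable, $R_A(c,m)\le M/(m+1)$.

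For the second rule we follow [1]. For $\lfloor m/2\rfloor\le t<m$, let $h_t$ be the above hypothesis built from the first $t$ examples, with parameter $m$. Let $\varepsilon_t$ be its error under $D$, and let $\xi_t$ indicate that $h_t(x_{t+1})\ne c(x_{t+1})$.

Condition on the multiset $\{x_1,\dots,x_{t+1}\}$ and on $x_{t+2},\dots,x_m$. This fixes every $\xi_{t'}$ with $t'>t$, and by the claim $\xi_t$ has conditional mean at most $M/(t+1)$. Removing the factors in increasing order of $t$, we get
$$\mathbb E\,2^{\sum\xi_t}\le\prod_t\left(1+\frac M{t+1}\right)\le e^M .$$
On the other hand, $\mathbb E[2^{-\xi_t}\mid x_1,\dots,x_t]=1-\varepsilon_t/2\le e^{-\varepsilon_t/2}$, so
$$\mathbb E\left[e^{\sum\varepsilon_t/2}\,2^{-\sum\xi_t}\right]\le1 .$$
The Cauchy–Schwarz inequality now gives $\mathbb E\,e^{\sum\varepsilon_t/4}\le e^{M/2}$. Hence $\sum\varepsilon_t\le2M+4\ln(1/\delta)$ with probability at least $1-\delta$.

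Output the program that runs these $\lceil m/2\rceil$ hypotheses in parallel and returns a label once more than half have returned it. It fails only where at least half of them fail. Its error is therefore at most $(4/m)\sum\varepsilon_t$, which gives the stated bound. ∎

We now show that the overhead cannot be avoided. It is paid on a single concept, which does not change with the sample size.

**Theorem 7.** *If a learning rule $A$ meets a profile $a$, then there are a concept $c^*\in C$ and a number $w_0$ such that*
$$R_A(c^*,m)\ge\frac{w(m)}{1000\,m}\qquad\text{for every $m$ with } w(m)\ge w_0 .$$

For each $m$ we use the uniform distribution on $X_m=\{\langle m,1\rangle,\dots,\langle m,2m\rangle\}$, where $\langle\cdot,\cdot\rangle$ is a standard encoding of pairs. We identify a labeling of $X_m$ with the set $Y$ of points labeled $1$. A given point is absent from the sample with probability $q=(1-\frac1{2m})^m\ge\frac12$. Define
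$$P(Y,x)=\Pr[\,x\text{ is absent from }S\text{ and }A(S)(x)\text{ halts with output }0\,],$$
where $S$ consists of $m$ uniform points of $X_m$ labeled by $Y$.

We use three properties of $P$. It does not depend on whether $x\in Y$. It can be computably approximated from below, uniformly in $m,Y,x$. Finally, if $c$ agrees with $Y$ on $X_m$, then
$$2m\,R_A(c,m)\ge\sum_{x\in Y}P(Y,x)+\sum_{x\in X_m\setminus Y}(q-P(Y,x)),\tag{5}$$
and every term is nonnegative. The first sum counts wrong answers that are actually given, so a search can confirm that it is large.

The next lemma says that a rule which does well on labelings with $r-1$ ones in a block must give wrong answers on labelings with $r$ ones.

**Lemma 8.** *Let $B\subseteq X_m$ have $b$ points, let $1\le r\le b/2$, and let $G\subseteq X_m\setminus B$. Suppose that for every $(r-1)$-subset $Y'$ of $B$, some concept $c$ with $2mR_A(c,m)\le b/8$ agrees with $G\cup Y'$ on $X_m$. Then for a uniformly random $r$-subset $Y$ of $B$,*
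$$\mathbb E\sum_{x\in Y}P(G\cup Y,x)\ge r/4 .$$

**Proof.** Fix $Y'$. By (5), the sum of $q-P(G\cup Y',x)$ over $x\in B\setminus Y'$ is at most $b/8$. There are at least $b/2$ such points, so the average of $P(G\cup Y',x)$ over them is at least $1/4$.

Now choose $Y'$ uniformly, and then $x\in B\setminus Y'$ uniformly. The set $Y=Y'\cup\{x\}$ is a uniform $r$-subset, $x$ is uniform in it, and $P(G\cup Y,x)=P(G\cup Y',x)$. ∎

We will add up the contributions of many blocks. The walk tells us how to choose them so that the required concepts have short programs.

**Lemma 9.** *Suppose $u=w(m)-1\ge1$. From $m$ we can compute $L\le u$ and integers $b_i,r_i,\ell_i$ for $1\le i\le L$, with $1\le r_i\le b_i/2$, such that*
$$\sum_i b_i\le2m,\qquad\sum_i r_i\ge\frac u{64}-1,\qquad16\,a(\ell_i,m)\le b_i,$$
*and*
$$\binom{b_i}{r_i-1}\prod_{h<i}\binom{b_h}{r_h}\le2^{\ell_i-u/2}.\tag{6}$$

**Proof.** By the minimality of $w(m)$, the $u$-walk has $k_u<K$. Let $I$ be the set of multiples of $16$ in $[u/2,u]$, so that $u/32-1\le|I|\le u$. Let $r(s)$ be the number of $t\in I$ with $\sigma_t=s$. Retain the values $s\ge1$ for which $r(s)\ge u2^{-s}/64$. The other values account for at most $u/64$ elements of $I$.

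Let $s_1<\dots<s_L$ be the retained values, and let $t_i$ be the last $t\in I$ with $\sigma_t=s_i$. Put
$$r_i=r(s_i),\qquad b_i=16u2^{s_i},\qquad\ell_i=k_{t_i}.$$
The bounds on $L$, $r_i$ and $\sum r_i$ are immediate, and (1) gives $16a(\ell_i,m)\le b_i$. If $L\ge1$, then (1) and $u\le k_u<a(k_u,m)<m/64$ give
$$\sum_i b_i<2b_L<64\,(u+a(k_u,m))<2m .$$

It remains to prove (6). If $r\in\{r_i-1,r_i\}$ is positive, then $r\ge r_i/2$, so $eb_i/r\le2048e\cdot4^{s_i}\le2^{16s_i}$. Thus $\binom{b_i}r\le(eb_i/r)^r\le2^{16s_ir}$, and the final bound also holds for $r=0$. The logarithm of the left side of (6) is therefore at most
$$\sum_{t\in I,\ t<t_i}16\sigma_t\le\sum_{t\in I,\ t<t_i}(k_{t+16}-k_t)=\ell_i-k_{\min I}\le\ell_i-u/2 .$$
∎

We fix the labels of the blocks from last to first. A concept that deals with block $i$ must be told the labels of the earlier blocks. It finds those of the later blocks by searching, so they add nothing to its length.

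**Proof of Theorem 7.** For each $m$ with $w(m)\ge2$, take the numbers of Lemma 9 and consecutive disjoint blocks $B_1,\dots,B_L\subseteq X_m$ of sizes $b_1,\dots,b_L$. Let $Y_1,\dots,Y_L$ be independent, with $Y_i$ a uniform $r_i$-subset of $B_i$. For $0\le i\le L$, call a set $F\subseteq B_{i+1}\cup\dots\cup B_L$ *$i$-good* if
$$V_i(F):=\mathbb E\sum_{x\in F}P(F\cup Y_1\cup\dots\cup Y_i,\,x)>\frac{r_{i+1}+\dots+r_L}4-1 .$$
This strict inequality is semidecidable. So there is a deterministic procedure $\mathrm{Search}(m,i)$ that returns an $i$-good set whenever one exists.

Consider the following program $Q_{w_0,l,z}$, with integer parameters $w_0\ge2$ and $l,z\ge0$.

1. On input $x$, return $0$ unless $x\in X_m$ for some $m$ with $w(m)\ge w_0$ and $l<L(m)$.
2. Put $i=L(m)-l$. List the tuples $(Y_1,\dots,Y_{i-1},Y')$, where each $Y_h$ is an $r_h$-subset of $B_h$ and $Y'$ is an $(r_i-1)$-subset of $B_i$. Take tuple number $z$, counting from $0$. Return $0$ if there is none.
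3. Compute $F=\mathrm{Search}(m,i)$. Return $1$ if $x\in F\cup Y_1\cup\dots\cup Y_{i-1}\cup Y'$, and $0$ otherwise.

This function has a program of length at most
$$\log(z+1)+2\log(l+1)+2\log w_0+\kappa,\tag{7}$$
where $\kappa$ depends on $A$ and $a$ but not on the parameters. Fix $w_0\ge1000$ so large that $4\log(u+1)+\kappa\le u/2$ for all $u\ge w_0-1$.

We prove the following by induction on $l$: for *every* $m$ with $w(m)\ge w_0$ and $l\le L(m)$, an $(L(m)-l)$-good set exists. For $l=0$ the empty set works.

Assume the statement for $l$. Then every search made by $Q_{w_0,l,z}$ terminates, so this function belongs to $C$ for every $z$. Fix $m$ with $w(m)\ge w_0$ and $l+1\le L(m)$. Put $u=w(m)-1$, $i=L(m)-l$ and $F=\mathrm{Search}(m,i)$.

By (6), each tuple in step 2 has a number $z$ with $\log(z+1)\le\ell_i-u/2$. Both $l+1$ and $w_0$ are at most $u+1$. By (7), the corresponding concept $c$ therefore has $|c|\le\ell_i$. Since $A$ meets $a$,
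$$2mR_A(c,m)\le2a(\ell_i,m)\le b_i/8 .$$
So Lemma 8 applies to $B_i$ with $G=F\cup Y_1\cup\dots\cup Y_{i-1}$, for every value of $Y_1,\dots,Y_{i-1}$. Averaging over these values gives
$$\mathbb E_{Y_i}V_{i-1}(F\cup Y_i)=V_i(F)+\mathbb E\sum_{x\in Y_i}P(F\cup Y_1\cup\dots\cup Y_i,\,x)\ge V_i(F)+\frac{r_i}4 .$$
Hence some $F\cup Y_i$ is $(i-1)$-good, which completes the induction.

Let $c^*$ agree with $\mathrm{Search}(m,0)$ on each $X_m$ with $w(m)\ge w_0$, and let it be $0$ elsewhere. We have shown that it is total recursive. For these $m$, (5) and Lemma 9 give
$$2mR_A(c^*,m)>\frac14\left(\frac{w(m)-1}{64}-1\right)-1\ge\frac{w(m)}{500}.$$
∎

The proof also applies to randomized rules, since $P$ remains approximable from below. Together, the two theorems characterize the attainable profiles.

**Corollary 10.** *Consider the condition that, for some $k^*$,*
$$w(m)\le1000\,a(k^*,m)\quad\text{for all }m.$$
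*It is necessary for a learning rule to meet $a$. It is sufficient for a learning rule to meet $a$ within an absolute constant factor on all but finitely many concepts.*

**Proof.** For necessity, take $k^*=\max(|c^*|,w_0)$ in Theorem 7, noting that $a(k^*,m)>w_0$. For sufficiency, Theorem 4 gives $R_A(c,m)\le64\cdot1001\,a(|c|,m)/m$ whenever $|c|\ge k^*$. ∎

We next evaluate the overhead in some natural cases. The constants in the risk bounds below do not depend on $c$ or $m$.

**Corollary 11.**

*(i) For each row of the table, some learning rule has risk $O((f(|c|)+g(m))/m)$, and this becomes false if $g$ is replaced by any function that is $o(g)$.*

| $f(k)$ | $g(m)$ |
|---|---|
| $k^\alpha$, for rational $\alpha>1$ | $m^{1/\alpha}/\log m$ |
| $2^{\sqrt k}$ | $\log m$ |
| $2^k$ | $\log\log m$ |
| $2^{2^k}$ | $\log^* m$ |

*(ii) Let $\alpha,\beta\ge1$ be rational. There are a rule and a constant $\gamma$ with $R_A(c,m)\le\varepsilon$ whenever $m\ge\gamma(|c|+1)^\alpha/\varepsilon^\beta$ if and only if $1/\alpha+1/\beta\le1$.*

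*(iii) If $R_A(c,m)\le1/100$ whenever $m\ge\gamma(|c|+1)$, then $\liminf_m R_A(c^*,m)>0$ for some $c^*\in C$.*

**Proof.** Throughout, $\gamma$ may be taken to be a positive integer.

(i) Changing $f$ and $g$ by bounded factors and at finitely many arguments, assume that they are computable and integer-valued, that $f$ is nondecreasing, and that $f(k)>k$ and $g\ge1$. We show that the profile $a=\gamma(f+g)$ has $w(m)=\Theta(g(m))$.

In each row there is an $\eta>0$ such that the least $k'$ with $f(k')\ge g^{1+2\eta}$ is $o(g)$. Consider any $u$-walk with $1\le u\le g^{1+\eta}$. Below $k'$ its steps are $O(\log g)$. So it passes $k'$ within $o(g)$ steps, and lands at a point that is $o(g)$. From then on its step at $k$ is $\Theta(\log f(k))$, uniformly in $u$. In the four rows, respectively:

- each step increases $k$ by $\Theta(\log m)$, and $K=\Theta(m^{1/\alpha})$;
- each step increases $\sqrt k$ by $\Theta(1)$, and $K=\Theta(\log^2m)$;
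- each step increases $\log k$ by $\Theta(1)$, and $K=\Theta(\log m)$;
- each step takes $k$ to $\Theta(2^k)$, and $K=\Theta(\log\log m)$.

So all these walks need $\Theta(g)$ steps to reach $K$, and $w=\Theta(g)$. Theorem 4 gives the upper bound. A rule with $o(g)$ in place of $g$ would meet $a$ for some $\gamma$, and would have $mR_A(c,m)=o(g)$ for each fixed $c$. This contradicts Theorem 7.

(ii) The requirement is $R_A(c,m)\le(\gamma(|c|+1)^\alpha/m)^{1/\beta}$. The profile
$$a(k,m)=\max\left(k+1,\ \left\lceil m\,(\gamma(k+1)^\alpha/m)^{1/\beta}\right\rceil\right)$$
has $K=\Theta(m^{1/\alpha})$. By (2), its overhead lies between $\Omega(m^{1/\alpha}/\log m)$ and $O(m^{1/\alpha})$. A rule satisfying the requirement meets $a$, so Corollary 10 gives $w(m)=O(m^{1-1/\beta})$. Hence $1/\alpha\le1-1/\beta$.

Conversely, under this inequality Theorem 4 gives risk
$$O\left(((|c|+1)^\alpha/m)^{1/\beta}+(|c|+1)/m\right).$$
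The first term dominates the second whenever the first is at most $1$, and otherwise the required bound is trivial.

(iii) Let $a(k,m)$ be $\max(k+1,\lceil m/100\rceil)$ if $\gamma(k+1)\le m$, and $\max(k+1,m)$ otherwise. The rule meets this profile, and $K=\Omega(m)$. Since $x\lceil\log(1+1/x)\rceil\to0$ as $x\to0$, (2) forces $w(m)=\Omega(m)$. Apply Theorem 7. ∎

Finally, suppose that the dependence on the concept is left entirely free. For any computable nondecreasing unbounded $g\ge1$, the cutoff rule with $k=g(m)$ has risk $O(g(m)/m)$ on each fixed concept. Theorem 7 does not exclude the rate $O(1/m)$ with constants that grow uncomputably fast in $|c|$. A variant of its proof does.

**Theorem 12.** *For every learning rule $A$ there is a concept $c\in C$ with $\sup_m mR_A(c,m)=\infty$.*

**Proof.** Suppose the supremum is finite for every $c$. Write $[d]$ for the first $d$ points of $X_m$, identifying points with the same index across different $m$. Call $(m,F)$ an *$(l,d)$-witness* if $2m\ge d$, $F\subseteq X_m\setminus[d]$, and
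$$\sum_{x\in F}P(F\cup Y,x)>l/4-1\qquad\text{for all }Y\subseteq[d].$$
This property is semidecidable. We show by induction on $l$ that for every $d$ there are witnesses with arbitrarily large $m$. For $l=0$ take $F=\emptyset$.

Assume the statement for $l$, and fix $d$. By search, compute $(l,d+s)$-witnesses $(m_s,F_s)$ for $s=1,2,\dots$, with $m_1<m_2<\cdots$. For $Y\subseteq[d]$, let $c_Y$ agree with $F_s\cup Y$ on each $X_{m_s}$ and be $0$ elsewhere. These are finitely many total recursive functions, so some number $\Gamma$ bounds $\sum_Y2mR_A(c_Y,m)$ for all $m$.

If $s>4\Gamma$, then by (5) some $x\in[d+s]\setminus[d]$ satisfies $\sum_Y(q-P(F_s\cup Y,x))\le1/4$. Thus $P(F_s\cup Y\cup\{x\},x)\ge1/4$ for every $Y\subseteq[d]$. Since $Y\cup\{x\}\subseteq[d+s]$, the points of $F_s$ still contribute more than $l/4-1$. Hence $(m_s,F_s\cup\{x\})$ is an $(l+1,d)$-witness, which completes the induction.

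Now search for $(l,0)$-witnesses for $l=1,2,\dots$, with increasing $m$, and combine them into one concept $c$. By (5), $mR_A(c,m)$ is unbounded, a contradiction. ∎

## 5 Conclusion

A computable learner cannot announce success within a distribution-independent number of samples [13]. With hypotheses that may diverge, it can nevertheless succeed within such a number. The risk $R_A(c,m)$ is therefore a usable measure for comparing universal learners, and Theorems 4 and 7 determine, up to absolute constants, which computable bounds on it can hold. Computability still has a price under this measure. The Occam bound is out of reach for any single rule, and better guarantees for long programs force slower convergence on short ones.

We have not optimized the constants. It would be interesting to find the leading constant of the overhead, for instance in the case of $\log\log m$. Our lower bounds also use distributions that depend on the sample size, as is appropriate for distribution-independent guarantees. They do not determine the best rates under a single fixed distribution.
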